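\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Learning over networks under subspace constraints -- A Short Stability Proof}
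\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits stochastic gradient learning over networks in which the parameter vectors of the agents are jointly confined to a subspace. Nassif, Vlaski, and Sayed proved that their distributed strategy for this problem has asymptotic mean-square error $O(\mu)$ for small step-sizes $\mu$. We give a short proof of their theorem in full generality, with real or complex data, non-Hermitian combination matrices, and strong convexity only along the subspace. The proof uses an explicit norm in which the combination step obeys the same Pythagorean identity as an exact projection. Completing one square then yields the scalar recursion of single-agent stochastic gradient descent. No Jordan decomposition, linearized error model, or system of coupled recursions is needed, and the resulting bound holds at every iteration.
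\end{abstract}

\section{Introduction}
In distributed learning, agents linked by a graph fit their models to streaming data while talking only to their neighbors. The classical setting is \emph{consensus}, in which all agents seek the same model~\cite{nedic,sayed}. In \emph{multitask} settings, the models are different but related~\cite{survey}. A flexible way to express the relation is to ask that the stacked vector $w=\col\{w_1,\ldots,w_N\}$ belong to a given subspace~\cite{part1,dilorenzo}:
\begin{equation}
\label{eq:problem}
w^o=\arg\min_{w\in\cR(\cU)}\;J(w),\qquad J(w)\triangleq\sum_{k=1}^NJ_k(w_k).
\end{equation}
Here $J_k$ is the real-valued cost of agent $k$, the vector $w_k$ has $M_k$ real or complex entries, $M=\sum_kM_k$, and $\cR(\cU)$ is the range of an $M\times P$ matrix $\cU$ of rank $P$. Nassif, Vlaski, and Sayed~\cite{part1} proposed to solve~\eqref{eq:problem} by projected stochastic gradient descent, with the projector replaced by a sparse matrix $\cA$ whose powers converge to it. Their main result~\cite[Theorem~1]{part1} is that every agent attains an asymptotic mean-square error $O(\mu)$ when the step-size $\mu$ is small. The steady-state analysis in~\cite{part2} starts from this theorem.

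The proof in~\cite{part1} adapts the method of~\cite[Chap.~9]{sayed} and has five stages. It doubles the dimension to accommodate complex data. It constructs an $\epsilon$-scaled Jordan decomposition of the enlarged combination matrix. It linearizes the error dynamics through random averaged Hessians, and splits them into four blocks in the Jordan basis. It derives two coupled variance inequalities, each with its own tuned parameter. Finally, it bounds the spectral radius and the resolvent of a $2\times2$ comparison matrix. Later extensions to quantized communication~\cite{quantization,feedback} also go through the Jordan decomposition, as do all proofs known to us that cover general $\cA$.

Other techniques have been used under stronger hypotheses. The subspace-constrained algorithms in~\cite{marquis,wadehra} are studied for symmetric $\cA$. For consensus with a symmetric matrix and strongly convex individual costs, one can argue by contraction in the Euclidean norm and then estimate the bias of the fixed point; see~\cite{versini} and its references. The work closest to ours in method is Alghunaim's analysis of gradient tracking with time-varying doubly stochastic matrices~\cite{alghunaim}. It measures disagreement by its accumulated future energy, derives coupled recursions for the centroid and the disagreement, and merges them with a weight that depends on the step-size. Combining Lyapunov functions for slow and fast variables is also standard in singular perturbation theory, which is applied to distributed optimization in~\cite{carnevale}.

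We use the same classical accumulated-energy construction~\cite{kalman}, but never form separate recursions. Section~\ref{sec:strategy} shows that, once this energy is added to the squared Euclidean norm, multiplication by $\cA$ removes exactly the squared distance to $\cR(\cU)$. In the analysis of Section~\ref{sec:stability}, every unwanted first-order term carries that distance as a factor, so a single completed square absorbs them all. What remains is the usual inequality for single-agent stochastic gradient descent~\cite{polyak,sayed}. None of the five stages above is needed. Section~\ref{sec:example} illustrates the norm on a small network. The complete proof is in Appendices~\ref{app:energy}--\ref{app:theorem}. Beyond calculus and conditional expectation, it uses only the fact that the powers of a matrix with spectral radius below one decay geometrically.

\noindent\textbf{Notation:} Boldface marks random quantities, $(\cdot)^*$ is conjugate transposition, $\col\{\cdot\}$ stacks vectors, and $\rho(\cdot)$ is the spectral radius. For both real and complex vectors we use the real inner product $\ip{x}{y}=\mathrm{Re}(x^*y)$. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|x\|_\Sigma^2=x^*\Sigma x$ for $\Sigma\geq0$. As in~\cite{part1}, $h=1$ for real data and $h=2$ for complex data. The gradient $\nabla_{w_k^*}$ is the ordinary one if $h=1$, and the Wirtinger gradient $\frac12(\nabla_{\mathrm{Re}\,w_k}+j\nabla_{\mathrm{Im}\,w_k})$ if $h=2$.

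\section{Distributed strategy under subspace constraints}
\label{sec:strategy}
Let $\cN_k$ consist of agent $k$ and its neighbors. In the strategy of~\cite{part1}, agent $k$ computes at each time $i\geq0$:
\begin{equation}
\label{eq:strategy}
\left\lbrace
\begin{aligned}
\bpsi_{k,i}&=\bw_{k,i-1}-\mu\widehat{\nabla_{w_k^*}J_k}(\bw_{k,i-1}),\\
\bw_{k,i}&=\sum_{\ell\in\cN_k}A_{k\ell}\bpsi_{\ell,i},
\end{aligned}
\right.
\end{equation}
where the hat denotes a gradient estimate formed from the data at time $i$. The $M_k\times M_\ell$ blocks $A_{k\ell}$, which are zero for $\ell\notin\cN_k$, make up the $M\times M$ matrix $\cA$. With $\cP=\cU(\cU^*\cU)^{-1}\cU^*$ the orthogonal projector onto $\cR(\cU)$, the requirements on $\cA$ are:
\begin{equation}
\label{eq:conditions}
\cA\,\cU=\cU,\qquad\cU^*\cA=\cU^*,\qquad\rho(\cA-\cP)<1.
\end{equation}
The next lemma contains everything we need to know about such matrices.

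\begin{lemma}{\emph{(Energy identity for the combination step).}}
\label{lem:energy}
Let $\cA$ satisfy~\eqref{eq:conditions}, and define:
\begin{equation}
\label{eq:V}
\cB\triangleq\cA-\cP,\qquad
\Sigma\triangleq\sum_{n=1}^\infty(\cB^n)^*\cB^n,\qquad
V(y)\triangleq\|y\|^2+\|y\|^2_\Sigma.
\end{equation}
Then the series converges, $\Sigma\cP=0$, and for every vector $y$:
\begin{equation}
\label{eq:energy}
V(\cA y)=\|\cP y\|^2+\|y\|_\Sigma^2.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:energy}. The series is the classical solution of a discrete Lyapunov equation~\cite{kalman}; a time-varying version for consensus appears in~\cite[Lemma~2]{alghunaim}.
\end{proof}

Identity~\eqref{eq:energy} can be read as $V(\cA y)=V(y)-\|y-\cP y\|^2$. This is the Pythagorean relation $\|\cP y\|^2=\|y\|^2-\|y-\cP y\|^2$ with $\cA$ playing the part of the projector. The function $V$ does not depend on $\mu$, and it is comparable to the squared Euclidean norm:
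\begin{equation}
\label{eq:equivalence}
\|y\|^2\leq V(y)\leq\kappa\|y\|^2,\qquad\kappa\triangleq1+\|\Sigma\|.
\end{equation}

\section{Stability analysis}
\label{sec:stability}
We treat real and complex data together. The iterates, true gradients, and gradient estimates are collected into:
\begin{equation}
\bw_i\triangleq\col\{\bw_{k,i}\}_{k=1}^N,\qquad
G(w)\triangleq\col\{\nabla_{w_k^*}J_k(w_k)\}_{k=1}^N,\qquad
\bg_i\triangleq\col\big\{\widehat{\nabla_{w_k^*}J_k}(\bw_{k,i-1})\big\}_{k=1}^N.
\end{equation}
The gradient noise is $\bs_i=\col\{\bs_{k,i}\}_{k=1}^N\triangleq G(\bw_{i-1})-\bg_i$. As is implicit in~\cite{part1}, the initial vector satisfies $\expec\|\bw_{-1}\|^2<\infty$; it need not lie in $\cR(\cU)$.

\subsection{Modeling conditions}
For a function $f$, let $f''(w;v)$ denote the second derivative of $t\mapsto f(w+tv)$, $t\in\mathbb{R}$, at $t=0$.

\begin{assumption}{\emph{(Curvature of the costs).}}
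\label{as:costs}
Each $J_k$ is twice differentiable. There are constants $0\leq\nu_k\leq\delta_k$ and $0<\nu\leq\delta$ such that, at every point:
\begin{align}
\nu_k\|v_k\|^2&\leq J_k''(w_k;v_k)\leq\delta_k\|v_k\|^2&&\text{for all }v_k,\label{eq:individual}\\
\nu\|v\|^2&\leq J''(w;v)\leq\delta\|v\|^2&&\text{for all }v\in\cR(\cU).\label{eq:aggregate}
\end{align}
\end{assumption}

\begin{assumption}{\emph{(Moments of the gradient noise).}}
\label{as:noise}
Let $\cF_{i-1}$ be the $\sigma$-field generated by the iterates up to time $i-1$. There are constants $\beta_k,\sigma_{s,k}\geq0$ such that, for all $k$ and $i$:
\begin{equation}
\label{eq:noise}
\expec[\bs_{k,i}\,|\,\cF_{i-1}]=0,\qquad
\expec[\|\bs_{k,i}\|^2\,|\,\cF_{i-1}]\leq(\beta_k/h)^2\|\bw_{k,i-1}\|^2+\sigma_{s,k}^2.
\end{equation}
\end{assumption}

By~\eqref{eq:aggregate}, $J$ is strongly convex on $\cR(\cU)$, so $w^o$ exists and is unique.

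\noindent\textbf{Remark 1.} (Relation to the original hypotheses). Assumptions~1--3 of~\cite{part1} imply ours. That paper normalizes $\cU^*\cU=I_P$ and writes the curvature conditions as:
\begin{equation}
\label{eq:original}
\frac{\nu_k}{h}I\leq H_k(w_k)\leq\frac{\delta_k}{h}I,\qquad
\frac{\nu}{h}I\leq(\cU^e)^*\,\diag\{H_k(w_k)\}_{k=1}^N\,\cU^e\leq\frac{\delta}{h}I.
\end{equation}
To decode this notation, put $x^e=x$ for real data and $x^e=\col\{x,\bar x\}$ for complex data, so that $\|x^e\|^2=h\|x\|^2$. The Hessian $H_k$ satisfies $J_k''(w_k;v_k)=(v_k^e)^*H_k(w_k)v_k^e$, and the matrix $\cU^e$ satisfies $\cU^ex^e=\col\{v_k^e\}_{k=1}^N$ for $v=\cU x$. Evaluating the quadratic forms in~\eqref{eq:original} at $v_k^e$ and $x^e$ therefore gives~\eqref{eq:individual} and~\eqref{eq:aggregate}. The noise assumption of~\cite{part1} contains~\eqref{eq:noise}, along with two conditions on correlations between agents that we do not need.\qed

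\begin{lemma}{\emph{(Gradient bounds).}}
\label{lem:gradient}
Under Assumptions~\ref{as:costs} and~\ref{as:noise}, let $m\triangleq\nu/h$ and $L\triangleq\max_k\delta_k/h$. For every vector $z$, with $p=\cP z$ and $q=z-p$:
\begin{equation}
\label{eq:drift}
\ip{p}{G(w^o+z)}\geq m\|z\|^2-(m+L)\|z\|\,\|q\|.
\end{equation}
Moreover, for a constant $\gamma$ that depends on neither $\mu$ nor $i$:
\begin{equation}
\label{eq:growth}
\expec\|\bg_i\|^2\leq\gamma\big(1+\expec\|\bw_{i-1}-w^o\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gradient}.
\end{proof}

\subsection{Network error recursion}
In stacked form, strategy~\eqref{eq:strategy} reads $\bw_i=\cA(\bw_{i-1}-\mu\bg_i)$. Since $w^o\in\cR(\cU)$, we have $\cA w^o=w^o$. Hence the error $\bz_i\triangleq\bw_i-w^o$ obeys:
\begin{equation}
\label{eq:error}
\boxed{\;\bz_i=\cA(\bz_{i-1}-\mu\bg_i)\;}
\end{equation}
We work with this recursion as it stands.

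\noindent\textbf{Remark 2.} (Affine constraints). For a feasible set $d+\cR(\cU)$, the variant in~\cite[Remark~3]{part1} adds $(I-\cA)d$ to the update. Its minimizer satisfies $w^o=\cA w^o+(I-\cA)d$, so~\eqref{eq:error} is unchanged. The proof of Lemma~\ref{lem:gradient} is unchanged as well, and the theorem below covers this variant.\qed

\subsection{Mean-square-error stability}
\begin{theorem}{\emph{(Mean-square-error stability~\cite[Theorem~1]{part1}, with a finite-time bound).}}
\label{th:main}
Let $\cA$ satisfy~\eqref{eq:conditions}, let Assumptions~\ref{as:costs} and~\ref{as:noise} hold, and put $c\triangleq4(m+L)^2+4\kappa^2\gamma$. For $0<\mu\leq m/c$ and all $i\geq0$, the iterates of~\eqref{eq:strategy} satisfy:
\begin{equation}
\label{eq:main}
\expec\|w^o-\bw_i\|^2\leq\kappa\Big(1-\frac{\mu m}{\kappa}\Big)^{i+1}\expec\|w^o-\bw_{-1}\|^2+\frac{\kappa c}{m}\,\mu.
\end{equation}
In particular:
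\begin{equation}
\label{eq:limsup}
\limsup_{i\rightarrow\infty}\expec\|w_k^o-\bw_{k,i}\|^2\leq\frac{\kappa c}{m}\,\mu=O(\mu),\qquad k=1,\ldots,N.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorem}.
\end{proof}

\noindent\textbf{Remark 3.} (Distance to the subspace). The proof in~\cite{part1} shows along the way that the error transverse to the subspace has asymptotic mean square $O(\mu^2)$. This can be recovered from~\eqref{eq:main}. By~\eqref{eq:error} and $\cB\cP=0$, the vector $\bq_i=(I-\cP)\bz_i$ satisfies $\bq_i=\cB(\bq_{i-1}-\mu\bg_i)$. Unrolling and applying Minkowski's inequality gives:
\begin{equation}
\limsup_{i\rightarrow\infty}\expec\|\bq_i\|^2\leq\mu^2\Big(\sum_{n=1}^\infty\|\cB^n\|\Big)^2\sup_{i\geq0}\expec\|\bg_i\|^2.
\end{equation}
By~\eqref{eq:growth} and~\eqref{eq:main}, the supremum is bounded uniformly over $0<\mu\leq m/c$.\qed

\section{A three-agent example}
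\label{sec:example}
Take three fully connected agents with real scalar parameters, costs $J_1(w_1)=w_1^2/2$ and $J_2=J_3=0$, and:
\begin{equation}
\cU=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad
\cA=\begin{bmatrix}1&0&0\\0&0&\alpha\\0&0&0\end{bmatrix},\qquad\alpha>1.
\end{equation}
Conditions~\eqref{eq:conditions} and Assumption~\ref{as:costs} hold, with $w^o=0$ and $\cB^2=0$. Whatever the step-size, a noiseless iteration sends $\col\{0,0,1\}$ to $\col\{0,\alpha,0\}$. Thus one-step contraction in the Euclidean norm fails at the generality of Theorem~\ref{th:main}. Definition~\eqref{eq:V} charges for this growth in advance:
\begin{equation}
V(y)=y_1^2+y_2^2+(1+\alpha^2)y_3^2,\qquad V(\cA y)=y_1^2+\alpha^2y_3^2=V(y)-y_2^2-y_3^2.
\end{equation}
Suppose now that agent~1 has i.i.d.\ zero-mean gradient noise of variance $\sigma^2>0$. Its error obeys $\bz_{1,i}=(1-\mu)\bz_{1,i-1}+\mu\bs_{1,i}$, whose mean square tends to $\mu\sigma^2/(2-\mu)$ for $0<\mu<2$. The order in~\eqref{eq:limsup} is therefore sharp.

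\section{Conclusion}
We derived the stability theorem of~\cite{part1} from one energy identity and one completed square. The argument treats real and complex data alike, allows the gradient noise to be correlated across agents, and gives an explicit step-size range and a finite-time bound. We made no attempt to optimize the constants. Under further smoothness and moment conditions, the exact leading coefficient of the steady-state error is computed in~\cite{part2}.

\appendices
\section{Proof of Lemma~\ref{lem:energy}}
\label{app:energy}
The series converges because $\|\cB^n\|^{1/n}\rightarrow\rho(\cB)<1$ by Gelfand's formula~\cite[Sec.~5.6]{horn}. The first two conditions in~\eqref{eq:conditions} give $\cA\cP=\cP\cA=\cP$, that is, $\cB\cP=\cP\cB=0$. It follows that $\Sigma\cP=0$, that $\cA y=\cP y+\cB y$ is an orthogonal sum, and that $\cB^n\cA=\cB^{n+1}$ for $n\geq1$. Therefore:
\begin{equation}
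V(\cA y)=\|\cP y\|^2+\|\cB y\|^2+\sum_{n=1}^\infty\|\cB^{n+1}y\|^2=\|\cP y\|^2+\|y\|^2_\Sigma.
\end{equation}

\section{Proof of Lemma~\ref{lem:gradient}}
\label{app:gradient}
With respect to the real inner product $\ip{\cdot}{\cdot}$, the map $G$ is the ordinary gradient of $J/h$. By~\eqref{eq:individual}, the real symmetric Hessian of $J/h$ has its eigenvalues in $[0,L]$, so $G$ is $L$-Lipschitz.

Since $p\in\cR(\cU)$, the function $\phi(t)=J(w^o+tp)/h$ has $\phi'(0)=0$ by optimality of $w^o$, and $\phi''\geq m\|p\|^2$ by~\eqref{eq:aggregate}. Hence $\ip{p}{G(w^o+p)}=\phi'(1)\geq m\|p\|^2$. Moving the argument of $G$ by $q$, we get:
\begin{equation}
\ip{p}{G(w^o+z)}\geq m\|p\|^2-L\|p\|\,\|q\|=m\|z\|^2-\big(m\|q\|+L\|p\|\big)\|q\|,
\end{equation}
which implies~\eqref{eq:drift} because $\|p\|,\|q\|\leq\|z\|$.

For~\eqref{eq:growth}, put $\beta=\max_k\beta_k/h$ and $\sigma_s^2=\sum_k\sigma_{s,k}^2$. The Lipschitz bound and~\eqref{eq:noise} give:
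\begin{equation}
\label{eq:two}
\|\bg_i\|\leq\|G(w^o)\|+L\|\bz_{i-1}\|+\|\bs_i\|,\qquad
\expec\|\bs_i\|^2\leq2\beta^2\big(\|w^o\|^2+\expec\|\bz_{i-1}\|^2\big)+\sigma_s^2.
\end{equation}
So we may take $\gamma=3\big(\|G(w^o)\|^2+L^2+2\beta^2(1+\|w^o\|^2)+\sigma_s^2\big)$.

\section{Proof of Theorem~\ref{th:main}}
\label{app:theorem}
Fix $i\geq0$, abbreviate $\bz=\bz_{i-1}$, $\bg=\bg_i$, $\bs=\bs_i$, and set:
\begin{equation}
\bp=\cP\bz,\qquad\bq=\bz-\bp,\qquad\br=(m+L)\|\bz\|+\kappa\|\bg\|.
\end{equation}
Applying~\eqref{eq:energy} to~\eqref{eq:error}, we have for every realization:
\begin{align}
V(\bz_i)&=\|\bp-\mu\cP\bg\|^2+\|\bz-\mu\bg\|_\Sigma^2\notag\\
&\overset{\text{(a)}}{=}V(\bz)-\|\bq\|^2-2\mu\ip{\bp}{\bg}-2\mu\ip{\bq}{\Sigma\bg}+\mu^2\|\bg\|^2_{\cP+\Sigma}\notag\\
&\overset{\text{(b)}}{\leq}V(\bz)-2\mu m\|\bz\|^2+2\mu\ip{\bp}{\bs}+\big(2\mu\br\|\bq\|-\|\bq\|^2\big)+\mu^2\br^2\notag\\
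&\overset{\text{(c)}}{\leq}V(\bz)-2\mu m\|\bz\|^2+2\mu\ip{\bp}{\bs}+2\mu^2\br^2.\label{eq:step}
\end{align}
Step (a) expands the two squares and uses $\|\bp\|^2=\|\bz\|^2-\|\bq\|^2$ and $\Sigma\bp=0$. Step (b) substitutes $\bg=G(w^o+\bz)-\bs$ in $\ip{\bp}{\bg}$, and uses~\eqref{eq:drift} together with $\|\Sigma\bg\|\leq\kappa\|\bg\|$ and $\|\bg\|^2_{\cP+\Sigma}\leq\kappa\|\bg\|^2\leq\br^2$. Step (c) is $(\|\bq\|-\mu\br)^2\geq0$.

We now take expectations. All second moments are finite, by induction from~\eqref{eq:error} and~\eqref{eq:two}. Since $\bp$ is $\cF_{i-1}$-measurable, \eqref{eq:noise} gives $\expec\ip{\bp}{\bs}=0$. By~\eqref{eq:growth} and the definition of $c$, we have $2\,\expec\br^2\leq c(1+\expec\|\bz\|^2)$. Hence, for $\mu\leq m/c$:
\begin{equation}
\expec V(\bz_i)\leq\expec V(\bz_{i-1})-\mu(2m-c\mu)\,\expec\|\bz_{i-1}\|^2+c\mu^2
\overset{\eqref{eq:equivalence}}{\leq}\Big(1-\frac{\mu m}{\kappa}\Big)\expec V(\bz_{i-1})+c\mu^2.
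\end{equation}
Here $0<\mu m/\kappa\leq m^2/c<1$. Iterating, summing the geometric series, and using~\eqref{eq:equivalence} once more proves~\eqref{eq:main}. Letting $i\rightarrow\infty$ proves~\eqref{eq:limsup}.\qed

\end{document}
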